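# Eliminating an invasive alien species by prevention alone: Thresholds in a multi-region model with Allee effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Border controls against an invasive alien species (IAS) are normally seen as a way to contain an invasion. We ask whether they can end one. We study the cubic growth model of Boucekkine, Ruan and Sahlin on a connected network of $N$ identical regions, with Allee threshold $A$, carrying capacity $K$, growth rate $r$ and migration rate $m$. Each region sets the permeability of each of its borders, and nobody culls. We show that a policy eliminating the species from every initial state exists for large $m$ if and only if $NA>K$. We also find the exact threshold for permeabilities that are constant in time, which is $N\sim\frac{16}{27}(K/A)^2$ as $A/K\to0$. Our main result determines how fast migration must be on an arbitrary network, up to a factor depending only on the maximal degree. The governing quantity is the least expected number of meetings of two independent travellers. On a chain of regions, as $A/K\to0$, the frontier of elimination is $\frac{r}{2m}\log\frac KA+\frac K{NA}=1$. On a square grid, a bounded ratio $m/r$ suffices once $NA/K$ exceeds a constant. Finally, if elimination is feasible and all regions start at carrying capacity, a patient central planner eliminates the species, while for sufficiently cheap prevention every open-loop Nash equilibrium preserves it in every region.

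**Keywords:** invasive alien species, Allee effect, border control, networks, random paths, dynamic games

## 1 Introduction

Policies against IAS rely on two instruments. Eradication removes individuals, and prevention restricts their movement between jurisdictions. Prevention is usually assigned to the early stage of an invasion, since it seems to have nothing left to protect once every region is occupied.

Under a strong Allee effect, a population declines both when it is too sparse and when it is too dense [1]. It is well known that culling then only has to bring the population below a threshold [2], and habitat fragmentation has also been studied as an aid to eradication [3].

When several jurisdictions are involved, management becomes a dynamic game [4, 5]. Boucekkine, Ruan and Sahlin [6] introduced the Allee effect into a two-region game of this kind. They construct a set of small initial populations that die out, interpret the exit from the basin of extinction as a largely irreversible event, and find numerically that cooperation enlarges that basin. Their prevention control has two particular features. It is chosen by the receiving region, so a border can be open in one direction and closed in the other. It also kills nothing, because blocked migrants stay at home.

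This suggests a question: **can prevention alone eliminate a species that has already reached carrying capacity everywhere?**

It can. The regions first funnel the population into a single region, where crowding removes the surplus. They then release the survivors and spread them below the Allee threshold. Our results describe the limits of all prevention policies, not only of this one.

- Elimination is possible for some migration rate exactly when $NA>K$ (Proposition 1). For small $A/K$, constant policies need quadratically many regions (Proposition 2).
- On every network, the required migration rate is given by a quadratic minimisation problem over random paths, up to a factor depending on the maximal degree (Proposition 3). For chains and small $A/K$ we obtain the sharp constant (Proposition 4).
- The policy asks cleared regions to admit the pest again. A patient planner does so, whereas regions playing open-loop strategies do not when prevention is cheap (Proposition 5).

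Extinction by dilution under prescribed dispersal is known. Kang and Lanchier [7] studied it for two patches, and Röst and Sadeghimanesh [8] classified the steady states of two patches with one-way migration. Lanchier [9] considered a stochastic model started from one occupied patch. It dies out with high probability on large complete graphs, but survives on rings with probability bounded away from zero if the threshold is small. In combustion, the analogous phenomenon is the quenching of a localised flame by an incompressible flow [10, 11]. In our problem the initial population fills the whole domain, and the dispersal rates are chosen and may vary in time.

Mathematically, the closest work concerns Fujita's blow-up problem [12], because growth is nearly quadratic at densities between $A$ and $K$ that are far from both. For a fixed graph Laplacian and a quadratic reaction, Gu, Hao, Huang and Sun [13] show that a global positive solution forces the heat kernel to be square integrable in space and time. They prove a converse under a stronger condition on the supremum of the kernel. We show that when dispersal is controlled, a square-integral condition is both necessary and sufficient up to constants, with no geometric assumption beyond a degree bound. Measuring a network by the energy of random paths is an idea from the theory of transience [14, 15].

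Section 2 presents the model and Section 3 the two basic tools. Section 4 treats the number of regions, Section 5 migration speed and geography, and Section 6 governance. Section 7 concludes. The longer proofs are in the Appendix.

## 2 Model and institutional settings

### 2.1 Model

The regions are the $N\ge2$ vertices of a connected graph $G$ with maximal degree $\Delta$. We write $i\sim j$ if $i$ and $j$ share a border. The growth law of [6] is $rx(1-x/K)(x-A)/K$. We measure populations in units of $K$ and time in units of $1/r$, so that $m$ now stands for $m/r$, and we put $a=A/K\in(0,1)$. The state equations are

$$
\dot x_i=f(x_i)+m\sum_{j\sim i}\big(u_{ij}x_j-u_{ji}x_i\big),\qquad f(x)=x(1-x)(x-a). \tag{1}
$$

Here $u_{ij}(t)\in[0,1]$ is the permeability chosen by region $i$ for arrivals from $j$. For $N=2$ this is the model of [6] with identical regions and no eradication effort.

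A *policy* is a measurable choice of the functions $u_{ij}(t)$. It is *eliminating* if $x(t)\to0$ from every initial state in $\mathbb R_+^N$. The species is *eliminable* if such a policy exists.

Let $X=\sum_ix_i$. Let $\mathbf 1$ be the fully invaded state, and let $\mathbf 1_o$ be the state equal to $1$ in region $o$ and $0$ elsewhere. The per capita growth rate $g(x)=(1-x)(x-a)$ satisfies

$$
g(x)\le g_*:=\frac{(1-a)^2}{4}\le\frac14,\qquad g(x)\le(1+a)x-a. \tag{2}
$$

We use three elementary properties.

- **(P1)** For a given policy, system (1) is cooperative, so the comparison principle holds. Positive coordinates stay positive. For all large $B$, the box $[0,B]^N$ is invariant under every policy.
- **(P2)** If $X<a$ at some date, then $X\to0$ exponentially under every policy. Indeed, $g$ is increasing and negative on $[0,a)$, so $\dot X\le g(X)X$.
- **(P3)** Eliminability is preserved when $m$ increases, because permeabilities can be scaled down.

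### 2.2 Institutional settings

**The cost functional.** Region $i$ bears the cost

$$
J_i=\int_0^\infty e^{-\rho t}\Big[n(x_i)+\alpha\sum_{j\sim i}c(u_{ij})\Big]dt ,
$$

where $\rho>0$ is the discount rate and $\alpha\in(0,1]$ is the price of prevention.

**Assumption 1.** The damage $n:\mathbb R_+\to\mathbb R_+$ is convex and strictly increasing, with $n(0)=0$. The cost $c$ is decreasing and finite on $(0,1]$, with $c(1)=0$. As in [6], $c(0)=\infty$ is allowed.

The central planner minimises $\sum_iJ_i$. In the open-loop game, region $i$ chooses the functions $u_{ij}$, $j\sim i$, to minimise $J_i$.

We call a profile with finite costs an *$\varepsilon$-equilibrium* if there is no date at which a region can lower its remaining cost, discounted to that date, by more than $\varepsilon$ by changing its own later controls. Every open-loop Nash equilibrium is a $0$-equilibrium.

## 3 General mathematical approach

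### 3.1 Funnelling

The first lemma reduces the construction of an eliminating policy to the case of one invaded region.

**Lemma 1.** *If some policy drives $\mathbf 1$ to $0$, the species is eliminable. The same holds if $m>g_*$ and some policy drives $\mathbf 1_o$ to $0$ for some region $o$.*

*Proof.* Suppose a policy drives $z\in\{\mathbf 1,\mathbf 1_o\}$ to $0$. By continuous dependence, (P1) and (P2), it drives every state below $z+\varepsilon\mathbf 1$ to $0$, for some $\varepsilon>0$. It remains to bring all initial states below $z+\varepsilon\mathbf 1$ in a fixed time.

Since $\int^\infty dx/|f(x)|<\infty$, closing all borders does this for $z=\mathbf 1$. For $z=\mathbf 1_o$, the same step and (P1) reduce the problem to the single initial state $2\cdot\mathbf 1$.

Number the regions by nonincreasing distance from $o$, so that $o=N$. In stage $k=1,\dots,N-1$, set $u_{ij}=0$ for $i\le k$ and $u_{ij}=1$ for $i>k$. Region $k$ then receives nothing and has an open neighbour, so $\dot x_k\le(g_*-m)x_k$. End the stage when $x_k<a$. From then on $\dot x_k\le f(x_k)$. If the last stage is prolonged, then $x_i\to0$ for $i\ne o$, and hence $\limsup x_o\le1$. ∎

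### 3.2 An inequality satisfied by every eliminating policy

Suppose a policy drives $\mathbf 1$ to $0$, and fix $\theta\in(0,1)$. Move the origin of time to the last date at which $\max_ix_i=\theta$. For some region $o$ we then have

$$
x_o(0)=\theta,\qquad 0<x_i(t)\le\theta\quad\text{for all } i \text{ and all } t\ge0 . \tag{3}
$$

Let $\xi(t)$ be a marked individual that starts at $o$ and jumps from $j$ to $i$ at rate $mu_{ij}(t)$. Its law $p_i(t)=\mathbb P(\xi(t)=i)$ solves (1) with $f$ replaced by $0$.

**Lemma 2.** *Under (3),*

$$
\int_0^\infty e^{-at}\sum_i\big(1-x_i(t)\big)\,p_i(t)^2\,dt\le\frac1\theta . \tag{4}
$$

This is a counterpart of [13, Lemma 2.3] for time-dependent, non-reversible rates. The proof uses the classical decay of the $\chi^2$-divergence under a Markov evolution.

*Proof.* Put $w_i=p_i/x_i$ and $F=\sum_ip_i^2/x_i$. Then

$$
\dot F=\sum_i(2w_i\dot p_i-w_i^2\dot x_i)=-m\sum_i\sum_{j\sim i}u_{ij}x_j(w_i-w_j)^2-\sum_ip_i^2\,\frac{f(x_i)}{x_i^2}.
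$$

Since $f(x)/x^2\ge1-x-a/x$, we get $\dot F\le aF-\sum_i(1-x_i)p_i^2$. Multiply by $e^{-at}$ and integrate, using $F\ge0$ and $F(0)=1/\theta$. ∎

## 4 Long-term elimination and the number of regions

Let $z_-\in(0,a)$ and $z_+\in(a,1)$ be the critical points of $f$. Then $M=f(z_+)$ is the largest net growth in a region, and $D=-f(z_-)$ is the largest net mortality below carrying capacity.

### 4.1 Time-dependent prevention

**Proposition 1.**

1. *If $Na\le1$, then for every $m$ and every policy, $X(0)\ge1$ implies $X(t)\ge1$ for all $t\ge0$.*
2. *If $Na>1$, the species is eliminable for all sufficiently large $m$.*
3. *For $N=2$, it is eliminable if and only if $a>1/2$ and $m>(1-a)^2/4$.*

*Proof.* (1) Migration conserves the total population, so

$$
\dot X=\sum_if(x_i)=\Big(\frac XN-a\Big)\sum_ix_i(1-x_i)+\frac1N\sum_{i<j}(x_i-x_j)^2(1-x_i-x_j).
$$

The last equality is the covariance identity for the vectors $(x_i)$ and $(x_i(1-x_i))$. If $X=1$ and $Na\le1$, every term on the right is nonnegative. If $X<1$, add $1-X$ to one coordinate and use $|f'|\le1$ on $[0,1]$ to obtain $\dot X\ge-(1-X)$. By Grönwall's lemma, $(1-X)_+$ stays zero.

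(2) Start from $\mathbf 1_o$ with all borders open. Then $x(t)\le e^{t/4}P_{mt}\mathbf 1_o$, where $P_s$ is the heat semigroup of $G$. Since $P_s\mathbf 1_o\to\mathbf 1/N$, we can fix $s$ such that all its coordinates are below $a$. For large $m$ it follows that $x(s/m)\le b\mathbf 1$ with $b<a$. With open borders, the solution from $b\mathbf 1$ stays uniform and tends to $0$. Lemma 1 applies.

(3) The condition $a>1/2$ is necessary by (1). If $m\le g_*$, then $\dot x_i\ge(g(x_i)-g_*)x_i$, so the solution from $\mathbf 1$ stays above $(1+a)/2$.

Conversely, assume both conditions. A cubic is symmetric about its inflection point, so $M-D=2f((1+a)/3)<0$. Start from $(1,0)$, set $u_{12}=0$, and choose $u_{21}$ so that the flow into region 2 is $\min\{mx_1,D\}$. This flow exceeds $f(x_1)$ for $0<x_1\le1$, so $x_1$ falls below $a$. Meanwhile $\dot x_2\le f(x_2)+D$ keeps $x_2\le z_-<a$. Now close the border and apply Lemma 1. ∎

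The policy in (2) is simple. After an initial closure, the regions shut their borders one after another and then all reopen together. No region has to treat its neighbours differently. By (1), when this policy fails for every $m$, so do all others.

### 4.2 Benchmark: constant prevention

**Proposition 2.** *An eliminating policy that is constant in time exists for some $m$ if and only if $(N-1)D>M$.*

*Proof.* Fix a constant policy and start from $B\mathbf 1$, with $B$ so large that all coordinates of $\dot x(0)$ are negative. The vector $\dot x$ solves a linear system with nonnegative off-diagonal entries, so its coordinates remain negative. In particular, $x(t)$ decreases to a steady state.

If the policy is eliminating, there is a date at which $\max_ix_i=z_+$. At that date,
$$0>\dot X=\sum_if(x_i)\ge M-(N-1)D.$$

Conversely, suppose $(N-1)D>M$. As the Allee parameter tends to $0$, we have $D\to0$ and $M\to4/27$. Hence $(N-1)D=M$ at some parameter $a'<a$. Let $\pi=(z_+,z_-,\dots,z_-)$, computed at $a'$, and let $S_k=\sum_i\pi_i^k$. Then

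$$
\sum_if(s\pi_i)=-s\big(S_3s^2-(1+a)S_2s+aS_1\big).
$$

At the parameter $a'$, this polynomial has a double root at $s=1$, so $(1+a')^2S_2^2=4a'S_1S_3$. The function $(1+a)^2/a$ is strictly decreasing on $(0,1)$. At the parameter $a$, the polynomial is therefore negative for all $s>0$.

Take $u_{ij}=\pi_i$. By the maximum principle for $x_i/\pi_i$, the migration term of (1) vanishes only on multiples of $\pi$. A nonzero steady state satisfies $\sum_if(x_i)=0$, so it is bounded independently of $m$ and has $\max_ix_i\ge a$. If such states existed along a sequence $m\to\infty$, a limit point would be $s\pi$ with $s>0$ and $\sum_if(s\pi_i)=0$, which is impossible.

For large $m$, the only steady state is thus $0$. The solutions from $B\mathbf 1$ tend to $0$ for all large $B$, and by (P1) so do all solutions. ∎

As $a\to0$ we have $D\sim a^2/4$. Constant policies therefore need about $\frac{16}{27}a^{-2}$ regions, against $a^{-1}$ for time-dependent ones. At the baseline value $a=1/4$ of [6], the two requirements are $N\ge8$ and $N\ge5$.

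## 5 Migration speed and geography

### 5.1 General networks

The population keeps reproducing while it is being diluted, and bottlenecks slow the dilution. The following quantity measures this obstacle.

An *itinerary* of length $L$ is a sequence of regions $\gamma_0,\dots,\gamma_{L-1}$ in which consecutive terms are equal or adjacent. Define the *meeting number*

$$
\mathcal R_L(G)=\min_{o,\,\mu}\ \sum_{k=0}^{L-1}\sum_i\mu(\gamma_k=i)^2 , \tag{5}
$$

where $\mu$ ranges over probability laws on itineraries starting at $o$. The sum is the expected number of steps at which two independent travellers with law $\mu$ are in the same region. For each $o$, (5) is a convex quadratic programme that involves no biological parameter. Note that $\mathcal R_L\ge1$.

**Proposition 3.** *Let $G$ be any connected network.*

1. *If $m\ge640\,\mathcal R_L$ and $aL\ge72\,\mathcal R_L$ for some $L\ge1$, the species is eliminable.*
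2. *If the species is eliminable, then $\mathcal R_L\le1300\max\{\Delta m,\,4aL\}$ for every $L\ge1$.*

*In particular, for $m\ge a$ and $L=\lceil m/a\rceil$,*

$$
m\ge640\,\mathcal R_L\ \Longrightarrow\ \text{eliminable}\ \Longrightarrow\ m\ge\frac{\mathcal R_L}{1300\max\{\Delta,8\}} .
$$

The last statement follows from the first two because $m\le aL\le2m$. The horizon $m/a$ is the number of borders that an isolated individual can expect to cross along a given route before it dies.

The proof is in Appendices A and B. For (1), we split the population into cohorts and send each along its own itinerary, after discarding the itineraries that meet too many others. The mean number of meetings then controls the growth of every cohort. For (2), Lemma 2 bounds the time that two independent marked individuals spend together. Their jumps come in random bursts, so we construct a traveller who anticipates the bursts and moves at bounded speed.

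### 5.2 Chains and grids

**Proposition 4.**

1. *On a square grid with $N$ regions, the species is eliminable whenever $m\ge2560$ and $Na\ge288$.*
2. *For each $\varepsilon\in(0,1)$ there is $a_0>0$ with the following property. Let $G$ be a chain (a path graph) with any number $N$ of regions, let $a<a_0$ and $m>0$, and put*
$$
\Theta=\frac{\log(1/a)}{2m}+\frac1{Na}.
$$
*The species is eliminable if $\Theta\le1-\varepsilon$, and is not eliminable if $\Theta\ge1+\varepsilon$.*

*Proof of (1).* Let the grid be $\{0,\dots,\sqrt N-1\}^2$, and let $U,V$ be independent and uniform on $[0,1)$. Set

$$
\gamma_{2k}=\big(\lfloor(k+1)U\rfloor,\lfloor(k+1)V\rfloor\big),\qquad\gamma_{2k+1}=\big(\lfloor(k+2)U\rfloor,\lfloor(k+1)V\rfloor\big)
$$

up to step $2\sqrt N-2$, and stay put afterwards. These positions are uniform on $(k+1)^2$ and $(k+1)(k+2)$ regions respectively, and finally on all $N$ regions. Thus $\mathcal R_N\le\pi^2/6+1+1<4$. Apply Proposition 3 with $L=N$. ∎

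Part (2) is proved in Appendix C. On a chain, extra regions cannot compensate for slow migration: however long the chain, $m$ must be at least about $\frac12\log(1/a)$. On a grid, one fixed migration rate is enough for every $a>0$, provided that the grid is large. The reason is that a controlled population can cover about $t^d$ regions by time $t$ in dimension $d$, and $\int^\infty t^{-d}\,dt$ diverges only for $d=1$.

## 6 Central planner and open-loop Nash equilibria

**Proposition 5.** *Let Assumption 1 hold, let the species be eliminable, and let $x(0)=\mathbf 1$.*

1. *There is $C_0<\infty$ such that the planner's value is at most $C_0$ for all $\rho>0$ and $\alpha\le1$. If $\rho<n(a/N)/C_0$, every policy of total cost at most $C_0$, and hence every optimal policy, drives the population to $0$.*
2. *For every $\rho>0$ there are $\varepsilon_0,\alpha_0>0$ such that, for $\alpha\le\alpha_0$, $\varepsilon_0$-equilibria exist and each of them satisfies $x_i(t)\ge(1+a)/2$ for all $i$ and $t$. In particular, this bound holds in every open-loop Nash equilibrium.*

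*Proof of (1).* Take a policy with $X(T)<a$ for some $T$. Replace $u_{ij}$ by $\max\{u_{ij},\eta\}$ on $[0,T]$, and by $1$ afterwards. For small $\eta>0$ we still have $X(T)<a$. By (P2), the undiscounted cost $C_0$ of this policy at $\alpha=1$ is finite.

By (P2) again, a policy that does not drive the population to $0$ has $X\ge a$ forever. It costs at least $n(a/N)/\rho$. ∎

Part (2) is proved in Appendix D. A region controls its inflow but not its outflow, so when prevention is cheap it admits almost nothing. Then no region can be drained.

The total cost in (2) is at least $Nn(1/2)/\rho$. Its ratio to the planner's cost is therefore unbounded as $\rho\to0$ with $\alpha\le\alpha_0(\rho)$, even for the best equilibrium. As in [6], we do not claim that exact equilibria or optimal policies exist.

## 7 Conclusion and discussion

In the model of [6], prevention can end an invasion as well as contain it. If the Allee thresholds of the cooperating regions add up to more than one carrying capacity, and migration is fast enough, elimination remains feasible after any delay. The required speed is governed by the meeting number of the network.

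The analysis has several limitations. The regions are identical, the dynamics are deterministic, and there are no introductions from outside. The exact thresholds depend on the cubic growth law. The constants in Propositions 3 and 4(1) are not optimised, so they describe scaling and should not be used for calibration. Proposition 5 concerns open-loop strategies without culling, and does not cover Markovian equilibria.

For policy, the results show that cooperation need not mean stricter controls. If permeabilities are reciprocal, that is $u_{ij}=u_{ji}$, the fully invaded state never moves, however strict they are. An agreement that relies on prevention alone must require some regions to admit, for a time, more individuals than they send out.

## Appendix

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^N$.

### A. Proof of Proposition 3(1)

Write $\mathcal R=\mathcal R_L$ and $h=1/(400\mathcal R)$. Let $(o,\mu)$ attain (5), and put $\mu_k(i)=\mu(\gamma_k=i)$. Choose $\ell<L$ with $\|\mu_\ell\|^2\le\mathcal R/L$. By Lemma 1, it suffices to drive $\mathbf 1_o$ to $0$.

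**Selecting itineraries.** Let $\kappa(s)=\min\{1,e^{1-s}\}$ for $s\ge0$, and $\kappa(s)=0$ for $s<0$. Then $\int\kappa=2$ and $\sum_{k\in\mathbb Z}\kappa(s-k)\le3$. Define

$$
\phi_\gamma(t,i)=\sum_{k<\ell}\kappa(t/h-k)\,1_{\{\gamma_k=i\}},\qquad\phi(t,i)=\sum_{k<\ell}\kappa(t/h-k)\,\mu_k(i),
$$

$$
E_\gamma=\int_0^\infty\sum_i\phi_\gamma(t,i)\,\phi(t,i)\,dt .
$$

The $\mu$-mean of $E_\gamma$ is $\int_0^\infty\|\phi(t,\cdot)\|^2dt$, which is at most $6h\mathcal R$ by the Cauchy–Schwarz inequality. The $\mu$-mean of $\mu_\ell(\gamma_\ell)$ is $\|\mu_\ell\|^2\le\mathcal R/L$. Call an itinerary in the support of $\mu$ *good* if

$$
E_\gamma\le18h\mathcal R\qquad\text{and}\qquad\mu_\ell(\gamma_\ell)\le3\mathcal R/L .
$$

By Markov's inequality, good itineraries have probability at least $1/3$. Let $\nu$ be $\mu$ conditioned on them. Then

$$
\nu\le3\mu,\qquad\nu(\gamma_\ell=i)\le9\mathcal R/L\quad\text{for all }i. \tag{6}
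$$

**Defining the policy.** For $0\le k<\ell$, let $\chi_k(t)=1_{\{t\ge(k+1)h\}}$, and let $\chi_{-1}=\chi_\ell=0$. For good $\gamma$ and $0\le k\le\ell$, solve

$$
\dot y_{\gamma,k}=g(x_{\gamma_k})\,y_{\gamma,k}+m\chi_{k-1}y_{\gamma,k-1}-m\chi_ky_{\gamma,k},\qquad x_i:=\sum_{(\gamma,k):\,\gamma_k=i}y_{\gamma,k},
$$

with $y_{\gamma,0}(0)=\nu(\gamma)$ and $y_{\gamma,k}(0)=0$ for $k\ge1$. The solution is nonnegative, and it is global because $g\le1/4$. Also $y_{\gamma,k}(t)=0$ for $t\le kh$.

Summing the equations shows that $x$ solves (1) from $\mathbf 1_o$ with

$$
u_{ij}=\frac1{x_j}\sum_{(\gamma,k):\,k<\ell,\ \gamma_k=j,\ \gamma_{k+1}=i}\chi_k\,y_{\gamma,k}\in[0,1],
$$

where $u_{ij}=0$ if $x_j=0$. The cohorts are only a device for computing $u$, and the policy does not need to distinguish individuals.

Let $W_\gamma=\sum_ky_{\gamma,k}>0$. Let $[0,t_1)$ be the maximal interval on which $W_\gamma<2\nu(\gamma)$ for all good $\gamma$. We work on this interval, where $X<2$ and hence $-2\le g(x_i)\le1/4$.

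**Each cohort keeps to its schedule.** Fix $\gamma$, and put $Z_k=W_\gamma^{-1}\sum_{j\le k}y_{\gamma,j}$ and $Z_{-1}=0$. For $k<\ell$ and $t\ge(k+1)h$,

$$
\dot Z_k\le\tfrac94Z_k-m(Z_k-Z_{k-1}).
$$

We claim that $Z_k(t)\le e^{k+1-t/h}$ for $t\ge(k+1)h$. This is true at $t=(k+1)h$, since $Z_k\le1$. By induction on $k$, we have $Z_{k-1}\le e^{-1}e^{k+1-t/h}$. Moreover,

$$
m(1-e^{-1})\ge404\,\mathcal R\ge\frac1h+\frac94 .
$$

So $e^{k+1-t/h}$ is a supersolution, which proves the claim. Consequently,

$$
y_{\gamma,k}(t)\le W_\gamma(t)\,\kappa(t/h-k)\qquad(k<\ell). \tag{7}
$$

**No cohort doubles.** By (6) and (7), $x_i\le6\phi(t,i)+18\mathcal R/L$. Using (2) and $aL\ge72\mathcal R$, we obtain
$$g(x_i)\le2x_i-a\le12\phi(t,i)-a/2.$$
Applying (7) once more gives

$$
\frac{\dot W_\gamma}{W_\gamma}\le-\frac a2+12\sum_i\phi_\gamma(t,i)\,\phi(t,i)+12\cdot1_{\{t\ge\ell h\}}\,\phi(t,\gamma_\ell).
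$$

For the last term, $\int_{\ell h}^\infty\phi(t,\gamma_\ell)\,dt\le h\sum_{j\ge1}e^{1-j}\le2h$. Therefore

$$
\log\frac{W_\gamma(t)}{\nu(\gamma)}\le-\frac{at}2+216h\mathcal R+24h\le-\frac{at}2+\frac35 .
$$

Since $e^{3/5}<2$, we have $t_1=\infty$ and $X(t)\le2e^{-at/2}$. ∎

### B. Proof of Proposition 3(2)

Apply Section 3.2 with $\theta=1/2$. Put

$$
\Lambda=\max\{\Delta m,4aL\},\qquad T=\frac{4L}\Lambda,\qquad h=\frac1{5\Lambda}.
$$

Since $aT\le1$, Lemma 2 gives

$$
\int_0^T\|p(t)\|^2dt\le4e. \tag{8}
$$

Construct $\xi$ from a Poisson process $\tau_1<\tau_2<\cdots$ of rate $\Lambda$, with $\tau_0=0$. At time $\tau_k$, an individual at $j$ moves to a neighbour $i$ with probability $mu_{ij}(\tau_k)/\Lambda$, and otherwise stays. Write $\xi_k=\xi(\tau_k)$.

**A traveller of bounded speed.** Following Lindley's queueing recursion [16], run backwards in time, define

$$
H_k=\max_{l\ge0}\big(lh-(\tau_{k+l}-\tau_k)\big),\qquad d_k=\tau_k-H_k .
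$$

As $h<1/\Lambda$, each $H_k$ is almost surely finite. For $k\ge1$, it has the law of $H_0$ and is independent of $(\tau_k,\xi_{k-1})$. Furthermore,

$$
d_k\le\tau_k,\qquad d_{k-1}=\min\{\tau_{k-1},\,d_k-h\}. \tag{9}
$$

Set $\hat\xi(t)=\xi_{k-1}$ for $t\in[d_{k-1},d_k)$. The moves of $\hat\xi$ are at least $h$ apart.

Let $\mathcal E=\{H_0=0,\ \tau_L\le T\}$. Using $l^l/l!\le e^{l-1}$, we find

$$
\mathbb P(H_0>0)\le\sum_{l\ge1}\mathbb P(\tau_l<lh)\le\sum_{l\ge1}\frac{(l/5)^l}{l!}\le\frac1{5-e}<\frac12 .
$$

Markov's inequality gives $\mathbb P(\tau_L>T)\le1/4$. Hence $\mathbb P(\mathcal E)\ge1/4$.

On $\mathcal E$ we have $d_0=0$ and $d_k\ge kh$. For each $\sigma\in[0,1)$, the sequence $\hat\xi((k+\sigma)h)$, $0\le k<L$, is then an itinerary starting at $o$. Put $\hat p_i(t)=\mathbb P(\hat\xi(t)=i,\ \mathcal E)$. Conditioning on $\mathcal E$ in (5) and averaging over $\sigma$ yields

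$$
\mathcal R_L\le\frac{16}h\int_0^{Lh}\|\hat p(t)\|^2dt. \tag{10}
$$

**Comparing the two laws.** Let $0\le t<Lh$. On $\mathcal E$, we have $t\in[d_{k-1},d_k)$ for some $k\le L$, and $\tau_k\le T$. By (9), either $t\in[\tau_{k-1},\tau_k)$, in which case $\hat\xi(t)=\xi(t)$, or $t\in[d_k-h,d_k)$. The second alternative means that $\tau_k-t-h\le H_k<\tau_k-t$.

Let $\psi(s)=\mathbb P(s-h\le H_0<s)$, so that $\int\psi=h$. The independence of $H_k$ and the compensation formula for the Poisson process give

$$
\hat p_i(t)\le p_i(t)+\mathbb E\sum_{k\ge1}1_{\{\xi_{k-1}=i,\ \tau_k\le T\}}\,\psi(\tau_k-t)=p_i(t)+\Lambda\int_0^Tp_i(s)\,\psi(s-t)\,ds .
$$

Since $Lh\le T$, Young's convolution inequality shows that

$$
\int_0^{Lh}\|\hat p\|^2dt\le(1+\Lambda h)^2\int_0^T\|p\|^2dt .
$$

With (8) and (10), this gives $\mathcal R_L\le80\Lambda\cdot(6/5)^2\cdot4e<1300\Lambda$. ∎

### C. Proof of Proposition 4(2)

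Write $\lambda=\log(1/a)$. The terms $o(1)$ tend to zero as $a\to0$, uniformly in $N$, $m$ and $t$ over the ranges considered.

**Sufficiency.** Suppose $\Theta\le1-\varepsilon$. Then $N>1/a$ and $m>\lambda/2$, so Lemma 1 applies for small $a$. Let $2b+1$ be the largest odd integer not exceeding $\min\{N,\lambda/a\}$. Label $2b+1$ consecutive regions $-b,\dots,b$, and start from $\mathbf 1_0$.

For $s=mt<b$, put $k=\lfloor s\rfloor$. For $0\le i\le k$, give the moves $i\to i+1$ and $-i\to-i-1$ the permeability $(2i+1)/(2s+1)$. Set all other permeabilities to zero. Direct substitution shows that the solution without growth is

$$
p_i=\frac1{2s+1}\quad(|i|\le k),\qquad p_{\pm(k+1)}=\frac{s-k}{2s+1},\qquad p_i=0\ \text{ otherwise}.
$$

We use a supersolution of Meier's type [17]. Let $Y(t)=1-\frac{1+a}{2m}\log(2mt+1)$. As long as $Y>0$, (2) gives
$$-\dot Y/Y\ge(1+a)p_i/Y\ge g(p_i/Y),$$
and hence $x\le p/Y$. At $s=b$, all populations are therefore below $a$, provided that

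$$
\frac{(1+a)\log(2b+1)}{2m}+\frac1{(2b+1)a}<1 .
$$

By the choice of $b$, the left side is at most $\Theta+o(1)$. Closing all borders then drives $x$ to $0$.

**Necessity.** Suppose the species is eliminable. We show that $\Theta<1+\varepsilon$ for small $a$. Proposition 1 gives $Na>1$, which settles the case $m\ge\lambda^2$. It suffices to treat $1\le m\le\lambda^2$, because the conclusion excludes $m=1$ for small $a$, and hence excludes $m<1$ by (P3).

Fix $\delta\in(0,1/2)$, and apply Section 3.2 with $\theta=1-\delta$. Under (3), $f(x_i)\ge\delta x_i^2-ax_i$.

We first bound local populations by Kaplan's method [18]. For $R\ge1$, let $S=\sum_ie^{-|i-o|/R}x_i$. The weights sum to at most $3R$, and a move lowers a weight by at most the fraction $1/R$. By the Cauchy–Schwarz inequality,

$$
\dot S\ge\frac{\delta S^2}{3R}-\Big(a+\frac{2m}R\Big)S .
$$

Since $S$ stays bounded, we must have $S\le3(2m+aR)/\delta$ at all times. The population of $B_R=\{i:|i-o|\le R\}$ is therefore at most $9(2m+aR)/\delta$. Using $(1-x_i)^{-1}\le1+x_i/\delta$ and the Cauchy–Schwarz inequality again, we get

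$$
\sum_i(1-x_i)p_i^2\ge\frac{\mathbb P(\xi(t)\in B_R)^2}{|B_R|+9(2m+aR)/\delta^2}. \tag{11}
$$

For $\lambda\le t\le1/(\lambda a)$, take $R=(1+\delta)mt$. The numbers of left and right jumps of $\xi$ are each dominated by a Poisson variable of mean $mt$. By Chebyshev's inequality, $\mathbb P(\xi(t)\in B_R)\ge1-2/(\delta^2mt)=1-o(1)$. The denominator in (11) is at most $2R(1+o(1))$, and $e^{-at}=1-o(1)$. These dates contribute at least

$$
(1-o(1))\,\frac{\lambda-2\log\lambda}{2(1+\delta)m}
$$

to the integral in (4).

For $t\ge1/(\lambda a)$, take $R=N$. The numerator in (11) is $1$. The denominator is $N(1+o(1))$, because $m/N\le\lambda^2a$. These dates contribute at least $(1-o(1))/(Na)$.

Lemma 2 now gives $\Theta\le(1+o(1))\frac{1+\delta}{1-\delta}$. Choosing $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

### D. Proof of Proposition 5(2)

All trajectories from $\mathbf 1$ lie in a fixed box $[0,B]^N$, and $f$ and $n$ are Lipschitz on $[0,B]$. Fix a profile, a region $i$ and a date, which we take as the origin of time. Write

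$$
\dot x_i=f(x_i)-b_ix_i+I_i,\qquad b_i=m\sum_{j\sim i}u_{ji},\qquad I_i=m\sum_{j\sim i}u_{ij}x_j .
$$

In the open-loop game, $b_i$ does not depend on the choice of region $i$. Let $z$ solve $\dot z=f(z)-b_iz$ with $z(0)=x_i(0)$, and put $J^0=\int_0^\infty e^{-\rho t}n(z)\,dt$. Whatever region $i$ does, $x_i\ge z$, so its remaining cost is at least $J^0$.

By Grönwall's lemma, there is a constant $C$ depending only on $(G,m,a)$ for which the following two estimates hold.

First, $x_i(t)-z(t)\ge e^{-2C}\int_0^1I_i$ for $1\le t\le2$. Convexity and $n(0)=0$ give $n(x_i)-n(z)\ge n(x_i-z)$. The remaining cost of region $i$ is thus at least

$$
J^0+e^{-2\rho}\,n\Big(e^{-2C}\int_0^1I_i\,dt\Big). \tag{12}
$$

Second, if region $i$ sets all its permeabilities to $\eta>0$, then $x_i-z\le\min\{B,\eta e^{Ct}\}$. Its remaining cost is then at most

$$
J^0+\omega(\eta)+\alpha\Delta c(\eta)/\rho, \tag{13}
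$$

where $\omega(\eta)\to0$ as $\eta\to0$ by dominated convergence. The function $\omega$ does not depend on the profile, the region or the date.

Put $y_0=(1+a)/2$, $y_1=(3+a)/4$ and $f_0=\min_{[y_0,y_1]}f>0$. Choose successively:

- $\beta>0$ with $\Delta\beta<\min\{f_0,\,y_1-y_0\}$;
- $\varepsilon_0=\frac12e^{-2\rho}n(e^{-2C}\beta)$;
- $\eta$, and then $\alpha_0$, with $\omega(\eta)+\alpha_0\Delta c(\eta)/\rho\le\varepsilon_0$.

Let $\alpha\le\alpha_0$. By (13) and the lower bound $J^0$, the profile $u\equiv\eta$ is an $\varepsilon_0$-equilibrium.

In any $\varepsilon_0$-equilibrium, comparing (12) with (13) shows that the inflow into each region over each unit time interval is at most $\beta$. The outflow from each region over such an interval is therefore at most $\Delta\beta$.

Suppose some $x_i$ fell to $y_0$. It would cross $[y_0,y_1]$ downwards during a time interval of some length $\tau$, staying inside $[y_0,y_1]$. Then

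$$
y_1-y_0\le\Delta\beta(\tau+1)-f_0\tau\le\Delta\beta,
$$

which contradicts the choice of $\beta$. ∎
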